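# Certified tracking for Newton homotopies: trading order for steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Hauenstein and Liddell proved that a nonsingular path of an analytic Newton homotopy can be certifiably tracked in $352\mathcal L$ steps, where $\mathcal L$ is its length in the $\gamma$-metric. Like them, we assume exact arithmetic and exact values of $\gamma$. We first lower their bound to $\lceil 9.5\mathcal L\rceil$ with the same kind of tracker. We then give, for every $k\ge1$, a certified tracker that takes at most $\lceil 40\mathcal L/k\rceil$ steps. Each step is a single round of fewer than $3^k$ simultaneous evaluations, with derivatives up to order $3^{k+1}$. Allowing the order and the number of simultaneous evaluations to grow like $\mathcal L^\varepsilon$ gives $O(\mathcal L/\log\mathcal L)$ steps. The tradeoff is optimal up to a constant: a deterministic black-box tracker with derivatives up to order $p$ and any fixed number of evaluations per round needs $\Omega(\mathcal L/\log(p+1))$ rounds in the worst case over all dimensions. For such trackers, the total number of evaluations cannot be made sublinear.

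## Introduction

Certified path tracking turns a numerical continuation into a proof. Its steps are sequential, since each starts where the previous one ended, and so their number is a basic measure of its cost. We study this number for Newton homotopies

$$H(x,t)=f(x)+t\cdot v,$$

where $f:\mathbb C^N\to\mathbb C^N$ is analytic and $v\in\mathbb C^N$. A solution path $x(t)$ along which $Df$ is invertible is followed from $t=1$ to $t=0$. Its length in the $\gamma$-metric is

$$\mathcal L=\int_0^1\gamma(f,x(t))\cdot\|Df(x(t))^{-1}v\|\,dt. \tag{1}$$

The main theorem of Hauenstein and Liddell [10, Theorem 4] bounds the number of steps of a certified tracker by $352\mathcal L$.

The other bounds we know for general paths are also linear in a length. This is the case for the condition metric [17, 3, 7], for rigid paths [12], and for the recent analysis of Krawczyk tracking by Lee [13]. Higher-order predictors are used in [8, 13, 19], and Beltrán and Shub [4, Problem 2] ask how their cost compares with that of Newton's method. We know of no earlier proof that they save more than a constant factor on every long path. In fact, [10, Remark 6] argues that its proof strategy would let them gain at most a factor of about two.

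Our contributions are the procedures `RefinedNewtonTracker` and `ChainTracker`, together with lower bounds. The first procedure uses a constant predictor with Newton corrections and takes at most $\lceil9.5\mathcal L\rceil$ steps (Theorem 6). Our main result, Theorem 8, is that `ChainTracker` takes at most $\lceil40\mathcal L/k\rceil$ steps with derivatives up to order $3^{k+1}$. Each step evaluates the system at $(3^k-1)/2$ points, all of which are known before any of these evaluations is made. Theorem 11 shows that the dependence on the order is optimal among deterministic black-box trackers of fixed width, when the dimension is unrestricted. In particular, simultaneous evaluations of $f$, $Df$, and $\gamma$ alone cannot beat a linear bound. The gain is in sequential steps only, as Theorem 13 shows that $\mathcal L/6$ evaluations in total may be necessary.

Several ingredients come from earlier work. The predictor starts from a truncated inverse series, as in the higher-order Euler iteration studied by Shub and Smale [18]. It then re-expands this series along a chain of disks with decreasing degrees. This is Henrici's method of analytic continuation [11], whose exponential loss of digits was quantified by Trefethen [20]. A tree of speculative stepsizes appears, without certification, in [1], and verifying pieces of a path independently is the principle of *a posteriori* certification [9, 14]. Lairez [12] counts steps using Lipschitz continuity of the reciprocal of a $\gamma$-number. Our lower bound on rounds adapts the resisting oracles and chain functions of optimization [16, 6].

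Section 1 collects the local estimates. Section 2 treats `RefinedNewtonTracker`, Section 3 constructs `ChainTracker`, and Section 4 proves the upper and lower bounds for higher order. Section 5 compares the bounds on univariate quadratics.

## 1 Smale's α-theory and the γ-metric

Norms are Euclidean norms and the induced operator norms. We assume that $f$ is not affine and that $v\neq0$, since otherwise tracking is trivial. If $Df(y)$ is invertible and $t\in\mathbb C$, define

$$\gamma(y)=\gamma(f,y)=\sup_{m\ge2}\left\|\frac{Df(y)^{-1}D^mf(y)}{m!}\right\|^{\frac1{m-1}},$$

$$\alpha(y,t)=\gamma(y)\,\|Df(y)^{-1}H(y,t)\|,\qquad \sigma(y)=\frac1{\gamma(y)\,\|Df(y)^{-1}v\|}.$$

Both $\gamma(y)$ and $\sigma(y)$ are positive and finite. At a singular point we put $\gamma=\alpha=\infty$. With this notation, $\mathcal L=\int_0^1dt/\sigma(x(t))$. As in [10, Theorem 3], the triangle inequality gives

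$$\alpha(y,t')\le\alpha(y,t)+|t'-t|/\sigma(y). \tag{2}$$

A point is an *approximate solution* if its Newton iterates converge quadratically from the start, and their limit is its *associated solution*. Let $\psi(u)=1-4u+2u^2$ and

$$\alpha_0=\tfrac{13-3\sqrt{17}}4\approx0.15767,\qquad \tau_0=3-2\sqrt2\approx0.17157,\qquad c_0=1-\tfrac{\sqrt2}2\approx0.29289.$$

We use the following known results. Part (a) is [5, Ch. 8, Lemma 2 and Proposition 3], and (b) is derived in the proof of [10, Theorem 5]. Part (c) is the $\alpha$-theorem [5, Ch. 8] with the radius of Wang and Han [21]; see also [15].

**Theorem 1** *Suppose that $Df(y)$ is invertible, and let $a=\alpha(y,t)$.*

*(a) If $u=\gamma(y)\|y'-y\|<c_0$, then $Df(y')$ is invertible,*

$$\|Df(y')^{-1}Df(y)\|\le\frac{(1-u)^2}{\psi(u)},\qquad\text{and}\qquad\gamma(y')\le\frac{\gamma(y)}{(1-u)\psi(u)}.$$

*(b) If $a<c_0$, the Newton iterate $y'=y-Df(y)^{-1}H(y,t)$ satisfies $\alpha(y',t)\le(a/\psi(a))^2$.*

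*(c) If $a\le\alpha_0$, then $y$ is an approximate solution of $H(\cdot,t)=0$, and its associated solution $y^\star$ satisfies*

$$\gamma(y)\|y-y^\star\|\le\tfrac14\left(1+a-\sqrt{1-6a+a^2}\right)\le1.4\,a.$$

**Definition 2** Let $x:[0,1]\to\mathbb C^N$ be continuous, with $H(x(t),t)=0$ and $Df(x(t))$ invertible for all $t$. A point $y$ *certifies* $t\in[0,1]$ if $\alpha(y,t)\le\alpha_0$ and its associated solution is $x(t)$. It is *close at* $t$ if $\gamma(x(t))\|y-x(t)\|\le1/500$. An input $(f,v,x_1)$ is *admissible* if $x_1$ certifies $1$ for such a path.

We fix an admissible input. The first lemma extends the path to complex values of $t$ by a standard contraction argument.

**Lemma 3** *Suppose that $Df(y)$ is invertible. Put $g(\xi)=Df(y)^{-1}(f(y+\xi)-f(y))$ and $B=\{\xi:\gamma(y)\|\xi\|<c_0\}$.*

*(a) The map $g$ is injective on $B$ and has a holomorphic right inverse $G_y:\{z:\gamma(y)\|z\|<\tau_0\}\to B$. Hence*

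$$X_y(t)=y+G_y\left(-Df(y)^{-1}H(y,t)\right)$$

*is holomorphic on $\Omega_y=\{t\in\mathbb C:\alpha(y,t)<\tau_0\}$, takes values in $y+B$, and satisfies $H(X_y(t),t)=0$.*

*(b) If $x(t^*)\in y+B$ for some $t^*\in[0,1]\cap\Omega_y$, then $X_y=x$ on $[0,1]\cap\Omega_y$, and $y$ certifies every $t\in[0,1]$ with $\alpha(y,t)\le\alpha_0$. The hypothesis holds whenever $y$ certifies $t^*$.*

**Proof.** For $r<c_0$, the Taylor series of $g$ gives, on the ball $\gamma(y)\|\xi\|\le r$,

$$\|I-Dg(\xi)\|\le(1-r)^{-2}-1<1,\qquad\gamma(y)\|\xi-g(\xi)\|\le r^2/(1-r).$$

Thus $g$ is injective on this ball. Moreover, $\xi\mapsto z+\xi-g(\xi)$ contracts the ball into itself when $\gamma(y)\|z\|\le r-r^2/(1-r)$. The last expression tends to $\tau_0$ as $r\to c_0$. The fixed point defines $G_y(z)$, which is holomorphic by the inverse function theorem.

For (b), injectivity gives $X_y(t^*)=x(t^*)$. Since $\alpha(y,\cdot)$ is convex, $[0,1]\cap\Omega_y$ is an interval. The subset on which $X_y=x$ is closed in this interval, and it is open because $Df(x(t))$ is invertible. So it is the whole interval. Finally, $1.4\alpha_0<c_0$ shows that the associated solution in Theorem 1(c) lies in $y+B$, where $X_y(t)$ is the only solution. □

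**Lemma 4** *(a) If $u=\gamma(y)\|y'-y\|<1/7$, then $\gamma(y')\le\gamma(y)/(1-5u)$ and $\sigma(y')\ge(1-7u)\sigma(y)$.*

*(b) The function $t\mapsto\sigma(x(t))$ is $7$-Lipschitz. Consequently, for $0\le h\le t\le1$,*

$$\int_{t-h}^t\frac{ds}{\sigma(x(s))}\ge\frac17\ln\left(1+\frac{7h}{\sigma(x(t))}\right). \tag{3}$$

**Proof.** Theorem 1(a) gives $\sigma(y')\ge\sigma(y)\psi(u)^2/(1-u)$. Part (a) now follows from

$$(1-u)\psi(u)=1-5u+u^2(6-2u),\qquad\psi(u)^2=(1-u)(1-7u)+u^2(13-16u+4u^2).$$

By (a) and compactness, $\gamma$ is bounded on the path. Also, $\dot x=-Df(x)^{-1}v$ is continuous and nonzero. For small $|t'-t|$, part (a) therefore gives

$$\sigma(x(t))-\sigma(x(t'))\le\frac{7\|x(t')-x(t)\|}{\|\dot x(t)\|}=(7+o(1))\,|t'-t|,$$

uniformly in $t$. Exchanging $t$ and $t'$ and summing over fine partitions proves the Lipschitz bound. Then (3) follows from $\sigma(x(s))\le\sigma(x(t))+7(t-s)$. □

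**Lemma 5** *(a) If $y$ is close at $t$, then $y$ certifies $t$ and $\alpha(y,t)\le1/494$. Each of $\sigma(y)$ and $\sigma(x(t))$ is at least $0.985$ times the other.*

*(b) If $y$ certifies $t$, its fourth Newton iterate $y'$ satisfies $\alpha(y',t)\le0.0005$ and $\gamma(x(t))\|y'-x(t)\|\le0.001$.*

**Proof.** In (a), Lemma 4(a) gives $\gamma(y)\le\gamma(x(t))/0.99$, so that $u=\gamma(y)\|y-x(t)\|\le1/495$. With $g$ as in Lemma 3,

$$\alpha(y,t)=\gamma(y)\|g(x(t)-y)\|\le u/(1-u)\le1/494.$$

Hence $y$ certifies $t$ by Lemma 3(b). The last claim follows by applying Lemma 4(a) in both directions, since $1-7/495>0.985$.

In (b), the function $(a/\psi(a))^2$ is increasing on $[0,c_0)$. By Theorem 1(b), the values of $\alpha$ at the four iterates are at most $0.142$, $0.091$, $0.02$, and $0.0005$. Theorem 1(c) gives $\gamma(y')\|y'-x(t)\|\le0.0007$, and Lemma 4(a) completes the proof. □

## 2 Newton tracking

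The following procedure keeps the stepsize rule of [10, Theorem 3] and always performs four corrections. Most of the improvement over [10] comes from (3), which allows us to analyze full steps.

**Procedure 1** `RefinedNewtonTracker`

**Input:** An admissible $(f,v,x_1)$.
**Output:** A point $x_0$ that certifies $0$.

1. Set $y:=x_1$ and $t:=1$.
2. **while** $t>0$ **do**
   - Replace $y$ by its fourth Newton iterate for $H(\cdot,t)$.
   - Set $\Delta t:=(\alpha_0-\alpha(y,t))\,\sigma(y)$ and $t:=\max\{0,t-\Delta t\}$.
3. **return** $x_0:=y$.

**Theorem 6** *On every admissible input,* `RefinedNewtonTracker` *terminates after at most $\lceil9.5\mathcal L\rceil$ steps. In each step, the corrected point certifies the whole interval traversed.*

**Proof.** Suppose that $y$ certifies $t$ at the start of a step. By Lemma 5, so does the corrected point. By (2) and Lemma 3(b), it then certifies all of $[t-\Delta t,t]\cap[0,1]$. This proves the second claim by induction.

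Lemmas 5(b) and 4(a) give

$$\Delta t\ge0.157\cdot0.993\cdot\sigma(x(t))>0.1559\,\sigma(x(t)).$$

By (3), each step except the last covers a length of at least $\frac17\ln2.0913>1/9.5$. The number $P$ of steps is therefore finite and satisfies $P-1<9.5\mathcal L$. □

Rounding up is unavoidable, since an arbitrarily short path still takes one step.

## 3 Tracking along a chain of disks

### 3.1 The predictor

By Lemma 3, the path is holomorphic on a chain of disks whose radii are comparable to $\sigma$. A series of high order can be continued through many of these disks. The difficulty is that their radii depend on values of $\gamma$ at points we have not yet reached. By Lemma 4, however, each radius leaves only three relevant choices for the next, whatever the dimension. We make a prediction for every sequence of choices and identify the right sequence afterwards.

Fix $k\ge1$ and let $n_j=3^{k+1-j}$ for $0\le j\le k-1$, so that $n_j\ge9$. We say that a radius $r$ *fits* $y$ if

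$$\sigma(y)/18<r\le\sigma(y)/12.$$

Suppose that $y_0$ is close at $t_0$. Let $G^{(m)}$ be the homogeneous part of degree $m$ of $G_{y_0}$, which is determined by the derivatives of $f$ at $y_0$ up to order $m$. Define

$$r_0=\frac{\sigma(y_0)}{12},\qquad Q_0(t)=y_0+\sum_{m=1}^{n_0-1}G^{(m)}\left(-Df(y_0)^{-1}H(y_0,t)\right). \tag{4}$$

For each word $(\lambda_1,\dots,\lambda_{k-1})\in\{2/3,1,3/2\}^{k-1}$, put $r_j=\lambda_jr_{j-1}$ for $1\le j\le k-1$, and define recursively

$$t_{j+1}=\max\{0,t_j-r_j/2\},\qquad y_{j+1}=Q_j(t_{j+1})\qquad(0\le j\le k-1). \tag{5}$$

Here, for $1\le j\le k-1$, the polynomial $Q_j$ is obtained by expanding $Q_{j-1}$ in powers of $t-t_j$ and keeping the terms of degree less than $n_j$.

We call the points $y_1,\dots,y_k$ arising from all words the *candidates*. Since $t_j$, $y_j$, and $Q_j$ depend only on $\lambda_1,\dots,\lambda_{j-1}$, there are at most $1+3+\dots+3^{k-1}=(3^k-1)/2$ candidates. All of them are computed from data at $y_0$.

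### 3.2 Certified tracking

**Theorem 7** *Suppose that $y_0$ is close at $t_0$. Successively for $j=1,\dots,k-1$, there is exactly one choice of $\lambda_j$ for which $r_j$ fits $y_j$. For the resulting word and $0\le j\le k-1$, the point $y_j$ certifies every $t\in[t_{j+1},t_j]$, and $y_{j+1}$ is close at $t_{j+1}$.*

**Proof.** Write $X_j=X_{y_j}$ and $D_j=\{t\in\mathbb C:|t-t_j|\le r_j\}$. If $y_j$ is close at $t_j$ and $r_j$ fits $y_j$, then (2) and Lemma 5(a) give

$$\alpha(y_j,t)\le\tfrac1{494}+\tfrac16<\tau_0\qquad\text{for }|t-t_j|\le2r_j.$$

By Lemma 3, $X_j$ then extends the path holomorphically, and

$$\gamma(y_j)\|X_j(t)-y_j\|<c_0\qquad\text{for }|t-t_j|\le2r_j. \tag{6}$$

We prove by induction on $j\le k-1$ that $y_j$ is close at $t_j$, that $r_j$ fits $y_j$, and that

$$E_j:=\gamma(y_j)\max_{t\in D_j}\|Q_j(t)-X_j(t)\|\le\tfrac23\cdot2^{-n_j}. \tag{7}$$

*The first disk.* Cauchy's estimate on complex lines through the origin gives

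$$\gamma(y_0)\|G^{(m)}(z)\|\le c_0\left(\gamma(y_0)\|z\|/\tau_0\right)^m.$$

For $t\in D_0$ and $z=-Df(y_0)^{-1}H(y_0,t)$, we have $\gamma(y_0)\|z\|=\alpha(y_0,t)\le\frac1{494}+\frac1{12}<\tau_0/2$. Thus $E_0\le2c_0\cdot2^{-n_0}$, and $2c_0<2/3$.

*The next point.* Assume the three assertions for $j$. For $t\in[t_{j+1},t_j]$, we have $\alpha(y_j,t)\le\frac1{494}+\frac1{24}<0.044$, so $y_j$ certifies $t$ by Lemma 3(b). Theorem 1(c) and (7) give

$$\gamma(y_j)\|x(t_{j+1})-y_j\|<0.062,\qquad\gamma(y_j)\|y_{j+1}-x(t_{j+1})\|\le E_j\le\tfrac23\cdot2^{-9}.$$

Both $x(t_{j+1})$ and $y_{j+1}$ are therefore within $1/(15\gamma(y_j))$ of $y_j$. By Lemma 4(a),

$$\max\{\gamma(x(t_{j+1})),\gamma(y_{j+1})\}\le\tfrac32\gamma(y_j). \tag{8}$$

Hence $\gamma(x(t_{j+1}))\|y_{j+1}-x(t_{j+1})\|\le2^{-9}$, so $y_{j+1}$ is close at $t_{j+1}$. If $j=k-1$, we are done. Suppose that $j<k-1$.

*The next radius.* Since $t_j-t_{j+1}\le\sigma(y_j)/24$, Lemmas 4(b) and 5(a) give

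$$\frac23<0.985\left(0.985-\frac7{24}\right)\le\frac{\sigma(y_{j+1})}{\sigma(y_j)}\le\frac1{0.985}\left(\frac1{0.985}+\frac7{24}\right)<\frac32.$$

So $12r_j/\sigma(y_{j+1})$ lies in exactly one of the intervals $(4/9,2/3]$, $(2/3,1]$, and $(1,3/2]$. The unique $\lambda_{j+1}$ for which $r_{j+1}$ fits $y_{j+1}$ is $3/2$, $1$, or $2/3$, respectively.

*The next polynomial.* Let $n=n_{j+1}$, and let $T$ denote truncation of Taylor series at $t_{j+1}$ to degree less than $n$. The maps $X_j$ and $X_{j+1}$ both pass through the nonsingular solution $x(t_{j+1})$, so they have the same germ at $t_{j+1}$. Therefore

$$Q_{j+1}-X_{j+1}=T(Q_j-X_j)-(X_{j+1}-TX_{j+1}).$$

The disk of radius $r_j/2$ about $t_{j+1}$ lies in $D_j$, and $r_{j+1}\le3\cdot r_j/2$. By Cauchy's estimate, the first term on the right is bounded on $D_{j+1}$ by

$$\frac{E_j}{\gamma(y_j)}\sum_{m<n}3^m\le\frac{3^nE_j}{2\gamma(y_j)}.$$

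By (6) for $j+1$, the second term is bounded on $D_{j+1}$ by $2c_0\cdot2^{-n}/\gamma(y_{j+1})$. Using (8), $n_j=3n$, and $n\ge9$, we conclude that

$$E_{j+1}\le\tfrac34\cdot3^nE_j+2c_0\cdot2^{-n}\le\left(\tfrac12\left(\tfrac34\right)^n+2c_0\right)2^{-n}<(0.038+0.586)\,2^{-n}<\tfrac23\cdot2^{-n}.\qquad\square$$

An *evaluation of order* $p\ge1$ at $y$ returns $f(y),Df(y),\dots,D^pf(y)$, and $\gamma(y)$. A *round* is a batch of evaluations whose points are all chosen before any of its answers is seen. Theorem 7 leads to the following procedure, in which evaluations have order $3^{k+1}$.

**Procedure 2** `ChainTracker`

**Input:** An admissible $(f,v,x_1)$ and an integer $k\ge1$.
**Output:** A point $x_0$ that certifies $0$.

1. Let $y$ be the fourth Newton iterate of $x_1$ for $H(\cdot,1)$. Evaluate at $y$ and set $t:=1$.
2. **while** $t>0$ **do**
   - Compute all candidates from $(t_0,y_0):=(t,y)$ by (4) and (5).
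   - Evaluate at all candidates in one round.
   - For $j=1,\dots,k-1$, select $\lambda_j$ so that $r_j$ fits $y_j$.
   - Set $(t,y):=(t_k,y_k)$ for the selected word.
3. **return** $x_0:=y$.

Candidates that are not selected may be far from the path or singular, but their evaluations are never used. No separate corrector is needed, since (4) also corrects $y_0$.

## 4 Complexity analysis

### 4.1 Upper bounds

**Theorem 8** *Let $(f,v,x_1)$ be admissible, let $\mathcal L$ be the length (1) of its path, and let $k\ge1$. Then* `ChainTracker` *terminates after at most*

$$\left\lceil\frac{40\,\mathcal L}{k}\right\rceil$$

*steps. Every $t\in[0,1]$ is certified by a selected point, and the output certifies $0$. Apart from five initial evaluations, each step uses one round of at most $(3^k-1)/2$ evaluations of order $3^{k+1}$.*

**Proof.** By Lemma 5(b), $y$ is close at $1$ after Line 1. By Theorem 7, each step certifies the interval it traverses and preserves closeness. The data needed for (4) in the next step come from the evaluation at $y_k$, which has already been made.

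In a step with $t_k>0$, each of the $k$ subintervals satisfies

$$t_j-t_{j+1}=\frac{r_j}2>\frac{\sigma(y_j)}{36}\ge\frac{0.985}{36}\,\sigma(x(t_j)).$$

By (3), its length in the $\gamma$-metric exceeds $\frac17\ln1.1915>1/40$. Thus each step except the last covers a length greater than $k/40$, and the number $P$ of steps satisfies $P-1<40\mathcal L/k$. □

A sublinear bound requires no advance knowledge of $\mathcal L$.

**Corollary 9** *Fix $\varepsilon>0$, and use $k_i=\lceil\varepsilon\log_3(i+1)\rceil$ in the $i$th step of* `ChainTracker`*. As $\mathcal L\to\infty$, the procedure takes $O(\mathcal L/\log\mathcal L)$ steps. Each is one round of $O(\mathcal L^\varepsilon)$ evaluations of order $O(\mathcal L^\varepsilon)$. The constants depend only on $\varepsilon$.*

**Proof.** In step $i$, evaluate to the order $3^{k_{i+1}+1}$ required by the next step. The preceding proof gives

$$40\mathcal L>\sum_{i<P}k_i\ge\varepsilon\log_3P!.$$

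Hence $P=O(\mathcal L/\log\mathcal L)$, and $3^{k_i}=O(P^\varepsilon)$ for $i\le P+1$. □

**Remark 10** The tensors $D^mf$ need not be formed. Let $z(t)=-Df(y_0)^{-1}H(y_0,t)$, and take $g$ from Lemma 3 at $y_0$. Starting from $\xi=0$, perform $n_0$ iterations of $\xi\mapsto\eta z(t)+\xi-g(\xi)$ modulo $\eta^{n_0}$. Each iteration fixes one more power of $\eta$, and setting $\eta=1$ at the end gives $Q_0-y_0$. For a polynomial system given by a straight-line program, the arithmetic in a step, apart from computing $\gamma$, is thus polynomial in $3^k$, $N$, and the length of the program.

### 4.2 A lower bound on rounds

A *tracker of order $p$ and width $M$* is a deterministic algorithm that receives $v$ and $x_1$ and accesses $f$ only through rounds of at most $M$ evaluations of order $p$. On every admissible input, it must return a point that certifies $0$. Its other computations are unrestricted.

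To estimate $\gamma$, we use Banach's theorem [2]: the norm of a symmetric multilinear map $A$ on a Hilbert space is $\sup_{\|u\|=1}\|A(u,\dots,u)\|$.

**Theorem 11** *Let $p,M,n\ge1$. For every tracker of order $p$ and width $M$, there is an admissible input in dimension $N=(M+1)n+3$ with*

$$\mathcal L\le384\,(n+1)\ln(p+1)$$

*on which the tracker uses at least $n$ rounds.*

**Proof.** We build a path that moves in $n$ directions one after another, and then rotate the system so that each round reveals only one direction.

*The system.* Put $q=p+1$, $\ell=16\ln q>11$, and $S=6(n+1)\ell$. Define the entire functions

$$\varphi(z)=(1-e^{-z})^q,\qquad\chi(s)=\frac1{\sqrt\pi}\int_0^\infty\min\{a/5,\ell\}\,e^{-(s-a)^2}\,da,\qquad\chi_j(s)=\chi(s-6j\ell).$$

For real $s$, we have $0\le\chi(s)\le\ell$. For $s\le0$, the inequality $(s-a)^2\ge s^2+a^2$ gives $\chi(s)\le e^{-s^2}$. The symmetry $\chi(5\ell-s)=\ell-\chi(s)$ then gives $\chi(s)\ge\ell-1$ for $s\ge5\ell$.

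The function $5\chi_j'$ is the convolution of $\pi^{-1/2}e^{-s^2}$ with the indicator of $[6j\ell,(6j+5)\ell]$. These intervals are disjoint. Taking absolute values under the integrals, we obtain

$$|\chi(s)|\le e^{1/4}\chi(\operatorname{Re}s),\qquad\sum_j|\chi_j'(s)|\le e^{1/4}/5\qquad\text{for }|\operatorname{Im}s|\le1/2. \tag{9}$$

With coordinates $z_0,\dots,z_{N-1}$ and standard basis $e_0,\dots,e_{N-1}$, let

$$\Phi(z)=\tfrac15z_{n+1}^2\,e_{n+2}+\sum_{j=1}^n\chi_j(z_0)\,\varphi(z_{j-1})\,e_j,$$

$$f(z)=z-\Phi(z)-Se_0,\qquad v=Se_0,\qquad x_1=0.$$

The Jacobian is triangular with unit diagonal and $H(0,1)=0$, so this input is admissible. The quadratic term ensures that $\gamma\ge1/5$ everywhere. With $s=(1-t)S$, the path $\zeta=x(t)$ has coordinates

$$\zeta_0=s,\qquad\zeta_j=\chi_j(s)\varphi(\zeta_{j-1})\ge0\quad(1\le j\le n),$$

and its other coordinates vanish. We claim that, for $1\le j\le n+1$,

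$$s\ge(6j-\tfrac12)\ell\quad\Longrightarrow\quad\zeta_{j-1}\ge\ell/2. \tag{10}$$

This is clear for $j=1$. For $j>1$, induction gives $\zeta_{j-1}\ge(\ell-1)(1-qe^{-\ell/2})=(\ell-1)(1-q^{-7})\ge\ell/2$. In particular, $\zeta_n>5$ at $t=0$.

*The length.* Suppose that $\|z-\zeta\|\le1/2$. Then

$$|1-e^{-z_j}|\le(1-e^{-\zeta_j})+e^{-\zeta_j}(e^{1/2}-1)\le1,$$

so $|\varphi(z_j)|\le1$ and $|\varphi'(z_j)|\le qe^{1/2-\zeta_j}$. For $1\le j\le n$, it follows that

$$|\chi_j(z_0)\varphi'(z_{j-1})|\le e^{3/4}\ell q\,e^{-\ell/2}=16e^{3/4}q^{-7}\ln q<1/5.$$

Indeed, if $s\ge(6j-\frac12)\ell$, this follows from (9) and (10). Otherwise, it follows from $|\chi_j(z_0)|\le e^{1/4}e^{-(\ell-1)^2/4}\le e^{1/4}e^{-\ell/2}$.

Thus $D\Phi(z)$ is the sum of two matrices. One is supported on the subdiagonal and has entries of modulus at most $1/5$. The other has a single nonzero column, of norm at most $e^{1/4}/5$ by (9). Hence $\|D\Phi(z)\|<1/2$ and $\|Df(\zeta)^{-1}\|\le2$. For a unit vector $u$, Cauchy's estimate for $\lambda\mapsto D\Phi(\zeta+\lambda u)u$ on $|\lambda|\le1/2$ gives

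$$\|D^m\Phi(\zeta)(u,\dots,u)\|/(m-1)!\le2^{m-2}.$$

Therefore $\gamma(\zeta)\le2$ and $\|Df(\zeta)^{-1}v\|\le2S$, so that $\mathcal L\le4S=384(n+1)\ln q$.

*The rotation.* Let $w_0=e_0$, and let $w_1,\dots,w_n$ be orthonormal and orthogonal to $e_0,e_{n+1},e_{n+2}$. The system

$$f_w(z)=z-Se_0-\tfrac15z_{n+1}^2\,e_{n+2}-\sum_{j=1}^n\chi_j(z_0)\,\varphi(w_{j-1}^*z)\,w_j$$

is conjugate to $f$ by a unitary map fixing $v$. So $(f_w,v,0)$ is admissible, its path has the same length, $\gamma\ge1/5$ everywhere, and $w_n^*x(0)>5$.

We choose the $w_i$ while the tracker runs. When it announces the points of round $i\le n-1$, choose $w_i$ orthogonal to all points announced so far. Answer according to any completion in which $w_{i+1},\dots,w_n$ are also orthogonal to these points.

The answers do not depend on the completion. The terms with $j>i$ vanish to order $p+1$ at each announced point, so they do not affect derivatives up to order $p$. Moreover, any two completions are conjugate by a unitary map fixing all announced points, so they give the same values of $\gamma$ there. All answers thus remain correct as later choices are made.

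Suppose that the tracker returns $x_0$ after at most $n-1$ rounds. Choose the remaining vectors, which include $w_n$, orthogonal to $x_0$ as well. There is room for all these choices, because $N\ge(n+3)+M(n-1)+1$. Then $\|x_0-x(0)\|>5$. But if $x_0$ certified $0$, Theorem 1(c) would give $\|x_0-x(0)\|\le5\cdot1.4\alpha_0<2$, a contradiction. □

**Corollary 12** *Let $M\ge p\ge1$ and $\Lambda>0$. Let $R$ be the least number of rounds that a tracker of order $p$ and width $M$ can guarantee on all admissible inputs, in all dimensions, with $\mathcal L\le\Lambda$. Then*

$$\frac{\Lambda}{384\ln(p+1)}-2\;\le\;R\;\le\;\frac{132\,\Lambda}{\ln(p+1)}+6.$$

**Proof.** For the lower bound, apply Theorem 11 with $n=\lfloor\Lambda/(384\ln(p+1))\rfloor-1$ if this is positive. Otherwise the bound is trivial. For $p\ge9$, the upper bound follows from Theorem 8 with $k=\lfloor\log_3p\rfloor-1$, since $\ln(p+1)\le(k+2)\ln3<3.3k$. For $p\le8$, use `RefinedNewtonTracker`, which evaluates at no more than $4\lceil9.5\Lambda\rceil+1\le38\Lambda+5$ points. □

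### 4.3 A lower bound on evaluations

`ChainTracker` saves rounds by making many evaluations in each. The next result shows that no choice of order makes the total sublinear. Thus `RefinedNewtonTracker` is optimal, up to a constant, in the worst-case number of evaluations.

**Theorem 13** *For every $\Lambda>0$, there is an admissible input in $\mathbb C^4$ with $\mathcal L=\Lambda$ on which every tracker, of any order and width, makes at least $\Lambda/6$ evaluations.*

**Proof.** Let $S=\Lambda/3$. For a polynomial $h$ with $h(0)=0$, define

$$f_h(z)=\left(z_1-S,\;e^{z_2-h(z_1)}-1,\;z_3,\;z_4-3z_3^2\right),\qquad v=(S,0,0,0),\qquad x_1=0.$$

This input is admissible, its path ends at $(S,h(S),0,0)$, and the last component gives $\gamma\ge3$ everywhere.

Suppose that $h'(z_1)=0$ and $|h-h(z_1)|\le1/10$ on the closed unit disk about $z_1$. The map $g$ of Lemma 3 at $z$ is then

$$g(\xi)=\left(\xi_1,\;e^{\xi_2-h(z_1+\xi_1)+h(z_1)}-1,\;\xi_3,\;\xi_4-3\xi_3^2\right).$$

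Its second component is bounded by $e^{1.1}-1<3$ on the unit ball, and hence so is each homogeneous part of that component. The second and fourth components involve disjoint variables, so the quadratic part of $g$ has norm exactly $3$. The higher parts have norm at most $3$. Thus $\gamma(f_h,z)=3$. In particular, $f_0$ has $\gamma\equiv3$ and $\mathcal L=3S=\Lambda$.

Suppose that a tracker of order $p$ makes $m<S/2$ evaluations on $f_0$, at points with first coordinates $s_1,\dots,s_m$. Some line $\operatorname{Re}s=c$ with $0<c<S$ misses the closed unit disks about all $s_j$. Enclose these disks, together with $0$ and $S$, in two closed rectangles, one on each side of the line. Let $\theta$ equal $0$ to the left of the line and $2\pi i$ to its right.

There is a polynomial $h$ with $|h-\theta|\le1/10$ on both rectangles whose derivatives of orders $0,\dots,p$ agree with those of $\theta$ at $0,S,s_1,\dots,s_m$. To obtain it, approximate $\theta$ on slightly larger rectangles by Runge's theorem and subtract the Hermite interpolant of the error. This interpolant tends to zero with the error.

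All evaluations give the same answers for $f_h$ as for $f_0$, so the tracker returns the same point. By Theorem 1(c), this point is within $1.4\alpha_0/3<1$ of both $(S,0,0,0)$ and $(S,2\pi i,0,0)$, which is impossible. □

## 5 Univariate quadratics

Consider the family $H(x,t)=x^2-c(t)$, with $c(t)=1+m(1-t)$ and $m>0$, used in [10, §5.1]. Here

$$\alpha(y,t)=\frac{|y^2-c(t)|}{4|y|^2},\qquad\sigma(y)=\frac{4|y|^2}m,\qquad\mathcal L=\frac{\ln(1+m)}4.$$

Since $4\alpha_0<1$, any step obeying the rule $\Delta t\le(\alpha_0-\alpha(y,t))\sigma(y)$ of [10, Theorem 3] satisfies

$$m\,\Delta t\le4\alpha_0|y|^2-|y^2-c(t)|\le4\alpha_0\,c(t).$$

Such a step multiplies $c$ by at most $1+4\alpha_0$. Whatever corrections are used, this rule therefore needs at least $4\mathcal L/\ln(1+4\alpha_0)>8.1\mathcal L$ steps. So the constant $9.5$ in Theorem 6 is close to the best possible for this rule. For $m=30000$, the bound $352\mathcal L$ allows $907$ steps, Theorem 6 allows $25$, and at least $22$ are necessary.

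In contrast, each step of `ChainTracker` except the last multiplies $c$ by more than $e^{k/10}$. For $k\ge7$, it ends outside the disk of convergence of the Taylor series of the path at its starting point.

The coefficient $40/k$ first drops below $9.5$ at $k=5$, which corresponds to order $729$. Theorem 8 is therefore an asymptotic result, and we make no claim about its practical efficiency or its behavior in finite precision.

## References

[1] D. Aruliah, L. van Veen, and A. Dubitski. PAMPAC: a parallel adaptive method for pseudo-arclength continuation. arXiv:1312.3491.

[2] S. Banach. Über homogene Polynome in $(L^2)$. *Studia Math.*, 7, 36–44, 1938.

[3] C. Beltrán and A. Leykin. Robust certified numerical homotopy tracking. *Found. Comput. Math.*, 13(2), 253–295, 2013.

[4] C. Beltrán and M. Shub. The complexity and geometry of numerically solving polynomial systems. arXiv:1211.1528.

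[5] L. Blum, F. Cucker, M. Shub, and S. Smale. *Complexity and Real Computation*. Springer-Verlag, New York, 1998.

[6] Y. Carmon, J.C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 184, 71–120, 2020.

[7] J.-P. Dedieu, G. Malajovich, and M. Shub. Adaptive step-size selection for homotopy methods to solve polynomial equations. *IMA J. Numer. Anal.*, 33, 1–29, 2013.

[8] A. Guillemot and P. Lairez. Validated numerics for algebraic path tracking. *ISSAC '24*, ACM, New York, 2024.

[9] J.D. Hauenstein, I. Haywood, and A.C. Liddell, Jr. An *a posteriori* certification algorithm for Newton homotopies. *ISSAC '14*, ACM, New York, 2014, pp. 248–255.

[10] J.D. Hauenstein and A.C. Liddell, Jr. Certified predictor-corrector tracking for Newton homotopies. *J. Symbolic Comput.*, 74, 239–254, 2016. Numbering follows the preprint of July 1, 2015.

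[11] P. Henrici. An algorithm for analytic continuation. *SIAM J. Numer. Anal.*, 3, 67–78, 1966.

[12] P. Lairez. Rigid continuation paths I. Quasilinear average complexity for solving polynomial systems. *J. Amer. Math. Soc.*, 33, 487–526, 2020.

[13] K. Lee. A priori bounds for certified Krawczyk homotopy tracking. arXiv:2512.01355.

[14] K. Lee. A posteriori certification of homotopy paths. arXiv:2612.45168.

[15] G. Malajovich. Newton iteration, conditioning and zero counting. arXiv:1211.2120.

[16] A.S. Nemirovsky and D.B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York, 1983.

[17] M. Shub. Complexity of Bezout's theorem. VI. Geodesics in the condition (number) metric. *Found. Comput. Math.*, 9(2), 171–178, 2009.

[18] M. Shub and S. Smale. Computational complexity: on the geometry of polynomials and a theory of cost: II. *SIAM J. Comput.*, 15(1), 145–161, 1986.

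[19] S. Telen, M. Van Barel, and J. Verschelde. A robust numerical path tracking algorithm for polynomial homotopy continuation. arXiv:1909.04984.

[20] L.N. Trefethen. Quantifying the ill-conditioning of analytic continuation. *BIT*, 60, 901–915, 2020.

[21] X. Wang and D. Han. On dominating sequence method in the point estimate and Smale's theorem. *Sci. China Ser. A*, 33, 135–144, 1990.
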